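\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip{\bf #1}\ \ }

\begin{document}

\begin{center}
{\LARGE\bf Robust Strictly Positive Real Synthesis for Ellipsoids of Polynomials of Arbitrary Order, with a Converse}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm
\noindent Abstract\quad
For every ellipsoid of real $n$-th order Hurwitz polynomials, we construct one $n$-th order polynomial $c(s)$ whose ratio with each member of the ellipsoid is strictly positive real. The order and the dimension of the ellipsoid are arbitrary, and dimension one is the known theorem for polynomial segments. For each $n\ge 6$ this property characterizes ellipsoids. Every other convex body has an affine image, consisting of monic $n$-th order Hurwitz polynomials, for which no such $c(s)$ exists, and for which a rational filter used in place of $c(s)$ needs at least $2\lfloor (n-2)/4\rfloor-1$ poles.

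\medskip
\noindent Keywords\quad
Strict Positive Realness, Robust Synthesis, Ellipsoidal Uncertainty, Spectral Factorization

\bigskip

Convergence proofs for adaptive and identification schemes often require a transfer function to be strictly positive real (SPR) although its denominator is known only to lie in a given set \cite{DB87,ADK90}. The designer must then choose one numerator for the whole set. Stability of the convex hull of the set is necessary, which leads to the following problem:

{\it For which convex families of $n$-th order Hurwitz polynomials is there a single polynomial $c(s)$ that makes $c(s)/a(s)$ SPR for every member $a(s)$, and how can it be computed?}

Yu and Wang \cite{YW02} obtained a positive answer for segments of sixth-order polynomials. Segments of arbitrary order were treated in \cite{Wan02,YWA04}, and Xiong et al.\ \cite{XXJ26} recently gave another proof, by convex separation. For monic interval polynomials, Xu et al.\ \cite{XDJ26a,XDJ26b} showed that stability guarantees a common numerator exactly when $n\le 9$. The work closest to this paper is that of Bianchini, Tesi and Vicino \cite{BTV01} on ellipsoids in coefficient space, that is, on $l_2$ parametric uncertainty (see also \cite{Bia02,BTV04}). Using polynomial factorization, they proved that a stable ellipsoid admits a {\it rational} filter of degree less than $2n$ in place of $c(s)$. That theorem does not assert that the filter can be taken to be a polynomial, so it does not contain the segment theorem.

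We prove that every stable ellipsoid admits a polynomial numerator of order $n$. This extends the segment theorem from one uncertain parameter to any number, and it removes all the poles from the filter of \cite{BTV01}. The numerator is given by a formula that requires two spectral factorizations and one homogeneous linear system. We then show that, for $n\ge 6$, the theorem is false for every other convex shape of the parameter set. For each such shape, the number of filter poles needed in the worst case grows at least linearly with $n$.

Polynomials have real coefficients unless they are called complex. We write $\partial(p)$ for the order of $p$, $H^n$ for the set of Hurwitz polynomials of order exactly $n$, and $p^*(s)=p(-s)$, so that $p^*(j\omega)=\overline{p(j\omega)}$. The unit circle is $\T$, and a polynomial is Schur if all its zeros lie in the open unit disc. We regard $\C$ as a Euclidean plane with inner product $\ip{x}{y}=\re(\bar xy)$, and $|\delta|$ is the Euclidean norm of $\delta\in\R^k$. A convex body is a compact convex set with nonempty interior. The definition of SPR is the one used in \cite{YW02}.

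\head{Definition 1} The ratio $p(s)/q(s)$ is SPR if $\partial(p)=\partial(q)$, $q$ is Hurwitz, and $\re[p(j\omega)/q(j\omega)]>0$ for all $\omega\in\R$.

\medskip
The value of such a ratio at infinity is real, nonzero and nonnegative, hence positive. The minimum principle therefore gives the following standard facts.

\head{Property 1} If $p/q$ is SPR, then its real part is positive on $\re s\ge0$, including infinity, and $q/p$ is SPR. Consequently, for fixed $p$, the polynomials $q$ for which $p/q$ is SPR form a convex set.

\medskip
Our main results are the following.

\head{Theorem 1} Let $n,k\ge1$, let $a,q_1,\dots,q_k$ be polynomials of order at most $n$, and put
$$a_\delta(s)=a(s)+\delta_1q_1(s)+\dots+\delta_kq_k(s),\qquad \delta\in\R^k .$$
There is an $n$-th order polynomial $c$ such that $c/a_\delta$ is SPR for all $|\delta|=1$ if and only if
\begin{equation}\label{stab}
a_\delta\in H^n\quad\mbox{for all }|\delta|\le1 .
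\end{equation}
In that case $c/a_\delta$ is SPR for all $|\delta|\le 1$, and one such $c$ is given by (\ref{c}) below.

\head{Theorem 2} Let $K\subset\R^k$ be a convex body that is not an ellipsoid, and let $n\ge6$. There is a family of monic $n$-th order polynomials $a_\delta$, affine in $\delta$ and Hurwitz for all $\delta\in K$, with the following property. If $c$ and $e$ are polynomials and $c/(e\,a_\delta)$ is SPR for all $\delta\in K$, then
$$\partial(e)\ \ge\ 2\Big\lfloor\frac{n-2}{4}\Big\rfloor-1\ \ge\ 1 .$$

Taking $e=1$ and combining the two theorems gives a characterization.

\head{Corollary 1} Fix $n\ge6$. A convex body $K$ is an ellipsoid if and only if every affine image of $K$ that consists of monic polynomials in $H^n$ admits a common SPR numerator of order $n$.

\medskip
The necessity of (\ref{stab}) in Theorem 1 follows from Property 1. Sufficiency takes three lemmas, in which (\ref{stab}) is assumed.

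The function $|a_\delta(j\omega)/a(j\omega)|$ is continuous and positive on the compact set $|\delta|\le1$, $\omega\in\R\cup\{\infty\}$. Fix a number $\eta>0$ strictly below its minimum. Then $\eta<1$. Define the polynomials
$$\tau=\sum_{i=1}^kq_iq_i^*+2\eta^2aa^*,\qquad W=\sum_{i=1}^kq_i^2,\qquad b=\frac{\tau a-Wa^*}{2},$$
$$\mu=\frac{a^*b+ab^*}{2},\qquad D=\frac{\tau^2-WW^*}{4},\qquad \Delta=\mu-D .$$
Since $4\mu=2\tau aa^*-W(a^*)^2-W^*a^2$, expanding $b^2$ gives $b^2-Da^2=-W\mu$. Hence
\begin{equation}\label{id}
b^2+\Delta a^2=(a^2-W)\mu .
\end{equation}

\head{Lemma 1} There are $f,d\in H^{2n}$ such that $\mu=ff^*$ and $\Delta=dd^*$.

\head{Proof} Evaluate all polynomials at $s=j\omega$, and consider the symmetric positive definite operator on the real plane $\C$ given by
\begin{equation}\label{G}
Gx=\sum_{i=1}^k\ip{q_i}{x}q_i+\eta^2|a|^2x=\frac{\tau x+W\bar x}{2}.
\end{equation}
The last expression shows that
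\begin{equation}\label{Gid}
\det G=D,\qquad Gb=Da,\qquad G(ja)=jb,\qquad \ip{b}{a}=\mu .
\end{equation}
In particular $D>0$. The set
$$\{a_\delta+\eta\xi a:\ \delta\in\R^k,\ \xi\in\C,\ |\delta|^2+|\xi|^2\le1\}$$
is the ellipse $\{a+G^{1/2}x:|x|\le1\}$. By the choice of $\eta$ it does not contain $0$. Thus $1<\ip{G^{-1}a}{a}=\mu/D$, and so $\mu>0$ and $\Delta>0$ at $j\omega$.

The same argument applies when the values of $a$ and $q_i$ are replaced by their coefficients of $s^n$. It shows that $\mu(j\omega)/\omega^{4n}$ and $\Delta(j\omega)/\omega^{4n}$ have positive limits at infinity. So $\mu$ and $\Delta$ are even polynomials of order exactly $4n$ that are positive on the imaginary axis. Collecting their zeros in the left half-plane gives $f$ and $d$.

\head{Lemma 2} There are polynomials $u,v$, with no common zero on the imaginary axis and with $\max\{\partial(u),\partial(v)\}=n$, such that
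\begin{equation}\label{cong}
ub^*\equiv v\,d^*a^*\pmod f .
\end{equation}
For any such pair,
\begin{equation}\label{c}
c=\frac{(uu^*+vv^*)\,b+(d^*u^*v-duv^*)\,a}{\mu}
\end{equation}
is a polynomial of order at most $n$.

\head{Proof} For $u,v$ of order at most $n$, condition (\ref{cong}) is a system of $2n$ homogeneous linear equations in $2n+2$ unknowns. Take a nonzero solution. A common factor of $u$ and $v$ whose zeros lie on the imaginary axis is coprime to $f$, so it can be cancelled without affecting (\ref{cong}). After cancelling all such factors, multiply $u$ and $v$ by a power of $s+1$ so that the larger order is $n$. This proves the first assertion.

Put
$$P=uu^*+vv^*,\qquad \Theta=d^*u^*v-duv^*,\qquad N=Pb+\Theta a .$$
Then $P^*=P$ and $\Theta^*=-\Theta$. All congruences below are modulo $f$. The zeros of $a^*$ and $d^*$ lie in the right half-plane, so both polynomials are invertible modulo $f$. Choose a polynomial $\kappa$ with $b^*\equiv\kappa d^*a^*$. Then (\ref{cong}) says that $v\equiv\kappa u$. Applying $*$ to (\ref{id}) gives
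$$\kappa^2(d^*a^*)^2+dd^*(a^*)^2\equiv0,\qquad\mbox{that is,}\qquad d\equiv-\kappa^2d^* .$$
It follows that
$$P\equiv u(u^*+\kappa v^*),\qquad \Theta\equiv\kappa d^*u(u^*+\kappa v^*)\equiv\kappa d^*P .$$
Therefore $N^*=Pb^*-\Theta a^*\equiv0$. From $a^*N+aN^*=2P\mu\equiv0$ we also obtain $N\equiv0$. Thus $N$ is divisible by the coprime polynomials $f^*$ and $f$, and hence by $\mu$. Finally, $\partial(N)\le5n$ and $\partial(\mu)=4n$.

\head{Lemma 3} The polynomial (\ref{c}) has order $n$. For all $|\delta|\le1$ and $\omega\in\R$,
$$\ip{c(j\omega)}{a_\delta(j\omega)}\ \ge\ \big(1-\sqrt{1-\eta^2}\,\big)\big(|u(j\omega)|^2+|v(j\omega)|^2\big)\ >\ 0 .$$

\head{Proof} At $s=j\omega$ we have $P=|u|^2+|v|^2>0$ and $\Theta=jS$, where $S$ is real and
$$|S|\le2|d||u||v|\le\sqrt{\Delta}\,P .$$
Since $c=(Pb+S\,ja)/\mu$, the identities (\ref{Gid}) give
$$\ip{c}{a}=P,\qquad \ip{Gc}{c}=\frac{DP^2+S^2}{\mu}\le\frac{D+\Delta}{\mu}P^2=P^2 .$$
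The first equation forces $\partial(c)=n$, because $P$ has order $2n$. It also gives $|a||c|\ge P$. By (\ref{G}),
$$\sum_{i=1}^k\ip{c}{q_i}^2=\ip{Gc}{c}-\eta^2|a|^2|c|^2\le(1-\eta^2)P^2 .$$
Now apply the Cauchy--Schwarz inequality to $\ip{c}{a_\delta}=P+\sum_i\delta_i\ip{c}{q_i}$.

\medskip
Lemmas 1--3 establish the sufficiency part of Theorem 1.

We turn to Theorem 2. The plan is to reduce to a plane parameter set and to perturb the complex quadratics $z^2-\delta$ so that the family touches the Schur stability boundary six times. Each contact imposes a linear condition on the six real coefficients of a complex quadratic numerator, and we make these conditions independent. The example is then converted into real Hurwitz families of the required orders. Arguments with contact points and with normalized limits of numerators also appear, for segments and interval polynomials, in \cite{XXJ26,XDJ26b}. The first lemma collects classical facts of convex geometry.

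\head{Lemma 4} A convex body that is not an ellipsoid has an affine image $K\subset\C$ with the following properties: $K$ lies in the closed unit disc, $0$ is an interior point of $K$, and $Z=K\cap\T$ is a proper subset of $\T$ with at least three points.

\head{Proof} The body has dimension at least two. Suppose all its orthogonal projections onto two-dimensional subspaces were ellipses. On each such subspace, the odd part of its support function would be linear, and the square of the even part would be a positive definite quadratic form. Additivity and the parallelogram law involve only two vectors at a time, so both statements would hold on the whole space. The body would then be an ellipsoid.

Hence some plane projection is not an ellipse. Apply an affine map that takes the ellipse of least area containing this projection to the unit disc, and call the image $K$. By John's theorem \cite{Joh48}, there are $\zeta_i\in K\cap\T$ and $\lambda_i>0$ with $\sum\lambda_i\zeta_i=0$ and $\sum\lambda_i\ip{\zeta_i}{x}\zeta_i=x$ for all $x\in\C$. So there are at least three such points, and $0$ is interior to their convex hull. Since $K$ is convex and is not the disc, $Z\ne\T$.

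\medskip
A family parametrized by an affine image of a body is also affinely parametrized by the body itself. It therefore suffices to prove Theorem 2 for the set $K$ of Lemma 4, which we now fix. Let $Y=\{z\in\T:z^2\in Z\}$. For $\alpha=(\alpha_0,\dots,\alpha_4)\in\R\times\C^4$ and $\delta\in\C$, put
$$\rho_\alpha(z)=\re\sum_{l=0}^4\alpha_lz^{-l}\qquad(z\in\T),$$
$$p^\alpha_\delta(z)=(1+\alpha_0)z^2+\alpha_1z+\alpha_2-\delta+\bar\delta\,(\alpha_3z+\alpha_4).$$
Every real trigonometric polynomial of degree at most four equals $\rho_\alpha$ for exactly one $\alpha$. The word ``affine'' always refers to the real structure of $\C$.

\head{Lemma 5} There are $\beta\in\R\times\C^4$ and distinct points $z_1,\dots,z_6\in Y$ such that

(i) $\rho_\beta$ vanishes at $z_1,\dots,z_6$ and is positive on the rest of $Y$;

(ii) no real trigonometric polynomial of degree at most two agrees with $\im(\beta_3z^{-3})$ at all six points.

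\head{Proof} For distinct points $z_i=e^{j\theta_i}$ and $z=e^{j\theta}$, write
$$\Pi(z)=\prod_{i=1}^6\sin\frac{\theta-\theta_i}{2}=\pi_0\,z^{-3}\prod_{i=1}^6(1-\bar z_iz),$$
where $\pi_0\ne0$ is a constant. We shall define $\beta$ by $\rho_\beta=\Pi r$, where $r(z)=r_0+r_1z^{-1}+\bar r_1z$ and $r_0$ is real. Comparing coefficients of $z^{-3}$ gives
$$\beta_3=2\pi_0J,\qquad J=r_0-r_1\sum_{i=1}^6\bar z_i .$$
If (ii) fails, the difference of the two functions in (ii) is a real trigonometric polynomial of degree at most three that vanishes at every $z_i$. It is then a real multiple of $\Pi$. Its coefficient of $z^{-3}$ is $\beta_3/(2j)$, so $\re J=0$. Thus it is enough to arrange (i) together with $\re J\ne0$.

If $Z$ has exactly three points, take the six points of $Y$ and $r=1$. Then $J=1$.

Otherwise, choose a component arc of $\T\setminus Z$, and let $z_1,\dots,z_4$ be the square roots of its two endpoints. Choose $z_5,z_6$ so that $z_5^2$ and $z_6^2$ are two further, distinct points of $Z$. With $\varphi=(\theta_5-\theta_6)/2$ and $\psi=(\theta_5+\theta_6)/2$, set
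$$r=\pm2\sin\frac{\theta-\theta_5}{2}\sin\frac{\theta-\theta_6}{2}=\pm\big(\cos\varphi-\cos(\theta-\psi)\big).$$
The zeros of $\Pi r$ are $z_1,\dots,z_4$, which are simple, and $z_5,z_6$, which are double. With the appropriate sign, $\Pi r$ is negative exactly on the two open arcs whose squares form the chosen component. These arcs do not meet $Y$, so (i) holds. Moreover $\sum\bar z_i=2e^{-j\psi}\cos\varphi$, $r_0=\pm\cos\varphi$ and $r_1=\mp e^{j\psi}/2$. Hence $J=\pm2\cos\varphi$, which is nonzero because $z_5\ne-z_6$.

\head{Lemma 6} There are a sequence $\varepsilon\to0^+$ and corresponding vectors $\alpha=\varepsilon(\beta+o(1))$ such that, along this sequence,

(i) $p^\alpha_\delta$ is Schur for every $\delta$ in the interior of $K$;

(ii) for $i=1,\dots,6$ there are $\xi_i\in\T$ and $w_i\in K$ with
$$p^\alpha_{w_i}(\xi_i)=0,\qquad \xi_i\to z_i,\qquad w_i=\xi_i^2+O(\varepsilon).$$

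\head{Proof} For small $\alpha$ and $z\in\T$, the map $\delta\mapsto p^\alpha_\delta(z)$ is an affine bijection of $\C$, since $|\alpha_3z+\alpha_4|<1$. Its unique zero $w_\alpha(z)$ is smooth in $(\alpha,z)$, and uniformly on $\T$,
\begin{equation}\label{w}
w_\alpha(z)=z^2\Big(1+\sum_{l=0}^4\alpha_lz^{-l}\Big)+O(|\alpha|^2).
\end{equation}
The map $z\mapsto\zeta=z\exp\big(\frac j2\operatorname{Arg}(w_\alpha(z)/z^2)\big)$ differs from the identity by $O(|\alpha|)$ in the $C^1$ norm, so it is a diffeomorphism of $\T$. In the variable $\zeta$,
$$w_\alpha(z)=R_\alpha(\zeta)\,\zeta^2,\qquad R_\alpha(\zeta)=1+\rho_\alpha(\zeta)+O(|\alpha|^2)>0 .$$
Let $g(x)=\inf\{t>0:x\in tK\}$ be the gauge of $K$. Then $g(w_\alpha(z))=R_\alpha(\zeta)g(\zeta^2)$. Also $g(\zeta^2)\ge1$ on $\T$, with equality exactly on $Y$.

Cover $\T$ by six closed arcs $I_i$ such that $z_i$ is interior to $I_i$ and lies in no other arc. By trigonometric interpolation, choose $\sigma_1,\dots,\sigma_6\in\R\times\C^4$ such that $\rho_{\sigma_i}$ is $1$ at $z_i$ and $0$ at the other five points. For $y\in[-\gamma,\gamma]^6$, put
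$$\beta(y)=\beta+\sum_{l=1}^6y_l\sigma_l,\qquad \Phi_i(y)=\min_{\zeta\in I_i}R_{\varepsilon\beta(y)}(\zeta)g(\zeta^2)-1 .$$
We claim that, if $\gamma>0$ is small and $\varepsilon>0$ is small enough in terms of $\gamma$, then $\Phi_i<0$ on the face $y_i=-\gamma$ and $\Phi_i>0$ on the face $y_i=\gamma$.

On the first face, taking $\zeta=z_i$ gives $\Phi_i\le-\varepsilon\gamma+O(\varepsilon^2)<0$.

For the second face, fix an open neighborhood of $z_i$ on which $\rho_{\sigma_i}-\sum_{l\ne i}|\rho_{\sigma_l}|>1/2$. At points of $Y$ in this neighborhood, $\rho_{\beta(y)}\ge\gamma/2$. On the remaining compact part of $I_i\cap Y$, the function $\rho_\beta$ is positive by Lemma 5, and so is $\rho_{\beta(y)}$ if $\gamma$ is small. By compactness, there are $b_1>0$ and an open set $U\supset I_i\cap Y$ such that $\rho_{\beta(y)}\ge b_1$ on $U$ for all $y$ in the face. There is also $b_2>0$ such that $g(\zeta^2)\ge1+b_2$ on $I_i\setminus U$. The quantity being minimized is therefore at least $1+\varepsilon b_1-O(\varepsilon^2)$ on $I_i\cap U$, and at least $(1+b_2)(1-O(\varepsilon))$ on $I_i\setminus U$. This proves the claim.

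By the Poincar\'e--Miranda theorem \cite{Kul97}, continuous functions $\Phi_1,\dots,\Phi_6$ with these signs on opposite faces have a common zero $y$ in the cube. Let $\gamma\to0$, choose $\varepsilon\to0$ accordingly, and put $\alpha=\varepsilon\beta(y)$. Then $g(w_\alpha(z))\ge1$ for all $z\in\T$. So $p^\alpha_\delta$ has no zero on $\T$ when $\delta$ is interior to $K$. The interior of $K$ is connected, the leading coefficient does not depend on $\delta$, and $p^\alpha_0$ is Schur for small $\alpha$. This proves (i).

Let $\zeta_i\in I_i$ attain the minimum in $\Phi_i$, so that $R_\alpha(\zeta_i)g(\zeta_i^2)=1$. Since $R_\alpha\to1$, every limit point of $\zeta_i$ lies in $Y$. Since $R_\alpha(\zeta_i)\le1$, we have $\rho_\beta\le0$ at every limit point. Lemma 5 now gives $\zeta_i\to z_i$. Let $\xi_i$ be the value of $z$ corresponding to $\zeta_i$, and put $w_i=w_\alpha(\xi_i)$. Then $g(w_i)=1$, and (ii) follows from (\ref{w}).

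\head{Lemma 7} There is a family of complex quadratics $p_\delta$, affine in $\delta$, such that

(i) $p_\delta$ is Schur for all $\delta\in K$;

(ii) for each $z\in\T$, the set $\{p_\delta(z):\delta\in K\}$ has nonempty interior;

(iii) if $h$ is a complex polynomial of order at most two and $\ip{h(z)}{p_\delta(z)}\ge0$ for all $z\in\T$ and $\delta\in K$, then $h=0$.

\head{Proof} We first show that the families $p^\alpha_\delta$ of Lemma 6 satisfy (iii) for small $\varepsilon$. If not, then along a subsequence there are polynomials $h$ violating (iii), whose coefficient vectors have norm one and converge.

The function $\theta\mapsto\ip{h(e^{j\theta})}{p^\alpha_{w_i}(e^{j\theta})}$ is nonnegative, and $p^\alpha_{w_i}(\xi_i)=0$. Its derivative therefore vanishes at $e^{j\theta}=\xi_i$, which means that
$$\im\big[\,\overline{h(\xi_i)}\;\xi_i\,(p^\alpha_{w_i})'(\xi_i)\big]=0 .$$
Write $h(z)=z^2C(z)$ and $\xi_i(p^\alpha_{w_i})'(\xi_i)=2\xi_i^2B_i$. The condition becomes
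\begin{equation}\label{contact}
\im C(\xi_i)\,\re B_i=\re C(\xi_i)\,\im B_i .
\end{equation}
Here $B_i=1+\alpha_0+\frac12(\alpha_1+\alpha_3\bar w_i)\xi_i^{-1}$. By Lemma 6,
\begin{equation}\label{B}
B_i\to1,\qquad \varepsilon^{-1}\im B_i\to\tfrac12\im(\beta_1z_i^{-1}+\beta_3z_i^{-3}).
\end{equation}

The limit of $C$ has the form $C_0+C_1z^{-1}+C_2z^{-2}$. By (\ref{contact}), its imaginary part vanishes at the six points $z_i$, and hence on all of $\T$. So $C_1=C_2=0$, and $C_0$ is real and nonzero. Dividing (\ref{contact}) by $\varepsilon$ and using (\ref{B}), we find
$$\varepsilon^{-1}\im C(\xi_i)\to\tfrac12C_0\im(\beta_1z_i^{-1}+\beta_3z_i^{-3}),\qquad i=1,\dots,6 .$$
The functions $\varepsilon^{-1}\im C$ are real trigonometric polynomials of degree at most two. Interpolation at five of the nodes, which have distinct limits, shows that they converge. Their limit agrees with $\frac12C_0\im(\beta_1z^{-1}+\beta_3z^{-3})$ at all six points $z_i$. This contradicts Lemma 5(ii).

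Fix a small $\alpha$ from the sequence for which (iii) holds, and put $p_\delta=p^\alpha_{\lambda\delta}$ with $0<\lambda<1$. Since $\lambda K$ lies in the interior of $K$, (i) holds. Property (ii) holds because $\delta\mapsto p_\delta(z)$ is an affine bijection. Finally, (iii) holds for $\lambda$ close to $1$, since otherwise a limit of normalized polynomials $h$ would violate (iii) at $\lambda=1$.

\head{Lemma 8} For every $L\ge1$ there is a family of real polynomials $A_\delta$, affine in $\delta$, such that

(i) for $\delta\in K$, the polynomial $A_\delta$ lies in $H^{4L+1}$ and has positive leading coefficient;

(ii) if $m$ is a real polynomial of order at most $8L-2$ and $\ip{m(j\omega)}{A_\delta(j\omega)}\ge0$ for all $\omega\in\R$ and $\delta\in K$, then $m=0$.

\head{Proof} Take $p_\delta$ from Lemma 7. Suppose first that $h(z)=\sum_{l=1-L}^{3L-1}h_lz^l$, with complex coefficients, satisfies
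\begin{equation}\label{laurent}
\ip{h(z)}{p_\delta(z^L)}\ge0\qquad(z\in\T,\ \delta\in K).
\end{equation}
Average this inequality over the rotations of $z$ by the $L$-th roots of unity. This replaces $h$ by $h_0+h_Lz^L+h_{2L}z^{2L}$, which is zero by Lemma 7(iii). Each of the nonnegative terms in the average is then zero. So equality holds throughout (\ref{laurent}), and Lemma 7(ii) gives $h=0$.

Next put
$$z=\frac{x-j}{x+j},\qquad Q_\delta(x)=(x+j)^{2L}p_\delta(z^L).$$
For $\delta\in K$, this is a complex polynomial in $x$ of order $2L$. Its leading coefficient is $p_\delta(1)$, and all its zeros lie in the open upper half-plane. We claim that a complex polynomial $F$ of order at most $4L-1$ must vanish if
\begin{equation}\label{line}
\ip{F(x)}{Q_\delta(x)}\ge0\qquad(x\in\R,\ \delta\in K).
\end{equation}
Indeed, the left side has order at most $6L-1$, which is odd, so its coefficient of $x^{6L-1}$ vanishes for every $\delta\in K$. By Lemma 7(ii) at $z=1$, this gives $\partial(F)\le4L-2$. We can then write $F(x)=(x+j)^{4L-2}z^{L-1}h(z)$ with $h$ of the above form, and
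$$\ip{F(x)}{Q_\delta(x)}=(x^2+1)^{3L-1}\ip{h(z)}{p_\delta(z^L)} .$$
Thus $h$ satisfies (\ref{laurent}), at $z=1$ by continuity, and the claim follows.

The compact convex set $\{p_\delta(1):\delta\in K\}$ does not contain $0$. So some real-linear map $\Lambda$ of $\C$ with positive determinant takes it into the open first quadrant. For real $x$, write
$$\Lambda Q_\delta(x)=E_\delta(x)+jO_\delta(x).$$
For $\delta\in K$, the real polynomials $E_\delta$ and $O_\delta$ have order $2L$ and positive leading coefficients. As $x$ runs through $\R$, the argument of $Q_\delta(x)$ increases strictly through $L$ full turns. The same holds for $\Lambda Q_\delta(x)$, whose direction starts and ends in the open first quadrant. Therefore $E_\delta$ and $O_\delta$ each have $2L$ simple real zeros, these zeros strictly interlace, and the smallest belongs to $E_\delta$. By compactness, all of them exceed $-t_0$ once $t_0$ is large. Put
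$$A_\delta(s)=E_\delta(-s^2-t_0)+s\,O_\delta(-s^2-t_0).$$
By the Hermite--Biehler theorem \cite{BCK95}, a polynomial $E(-s^2)+sO(-s^2)$ is Hurwitz if $E(0),O(0)>0$ and the zeros of $E$ and $O$ are positive, simple and strictly interlacing, beginning with a zero of $E$. Hence (i) holds for all large $t_0$.

Suppose that a nonzero $m(s)=M_0(-s^2)+sM_1(-s^2)$ violates (ii). Then
$$V(x)=M_0(x+t_0)+j(x+t_0)M_1(x+t_0)$$
is a nonzero complex polynomial of order at most $4L-1$. Substituting $x=\omega^2-t_0$ gives
$$\ip{V(x)}{\Lambda Q_\delta(x)}=\ip{m(j\omega)}{A_\delta(j\omega)}\ge0\qquad(x\ge-t_0,\ \delta\in K).$$
If this happened for arbitrarily large $t_0$, a limit of normalized polynomials $V$ would be nonzero and would satisfy $\ip{V(x)}{\Lambda Q_\delta(x)}\ge0$ for all real $x$ and all $\delta\in K$. Applying the transpose of $\Lambda$ to its coefficients would give a nonzero solution of (\ref{line}). So (ii) also holds for all large $t_0$.

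\head{Proof of Theorem 2} Let $L=\lfloor(n-2)/4\rfloor$, and take $A_\delta$ from Lemma 8. For $\varepsilon>0$ put
$$a^\varepsilon_\delta(s)=(1+\varepsilon s)^{n-4L-2}\big(\varepsilon s^{4L+2}+A_\delta(s)\big).$$
This family is affine in $\delta$ and has order $n$. Its leading coefficient is a positive number independent of $\delta$, so it can be scaled to be monic.

For small $\varepsilon$ the family is Hurwitz on $K$, by the argument used for interval polynomials in \cite[Lemma 4.1]{XDJ26b}. Namely, outside a large disc we have $\re[A_\delta(s)/s^{4L+1}]>0$ for all $\delta\in K$, and adding $\varepsilon s$ preserves this inequality when $\re s\ge0$. On the remaining closed half-disc, $|A_\delta|$ has a positive lower bound independent of $\delta\in K$.

Suppose that, along a sequence $\varepsilon\to0$, there are polynomials $c_\varepsilon,e_\varepsilon$ such that $\partial(e_\varepsilon)\le2L-2$ and $c_\varepsilon/(e_\varepsilon a^\varepsilon_\delta)$ is SPR for all $\delta\in K$. Their orders are bounded. Scale each by a positive constant to have coefficient norm one, and pass to a subsequence with nonzero limits $c$ and $e$. By Property 1,
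$$\ip{c(s)}{e(s)A_\delta(s)}\ge0\qquad(\re s\ge0,\ \delta\in K).$$
A rational function with a pole of order at least two at infinity has negative real part far out on some ray in the right half-plane. Hence $\partial(c)\le\partial(e)+4L+2$. The nonzero polynomial $m=ce^*$ thus has order at most $4L+2+2(2L-2)=8L-2$. On the imaginary axis it satisfies $\ip{m}{A_\delta}=\ip{c}{eA_\delta}\ge0$, contrary to Lemma 8(ii).

So, for every sufficiently small $\varepsilon$, the family $a^\varepsilon_\delta$ requires $\partial(e)\ge2L-1$. Theorem 2 is proved.

\head{Remark 1} Lemmas 1--3 form a design procedure: choose $\eta$, factor $\mu$ and $\Delta$, solve the linear system (\ref{cong}), and evaluate (\ref{c}). For $k=1$, with $a$ the midpoint of two polynomials and $q_1$ half their difference, this is an explicit formula for a numerator in the segment theorems of \cite{YW02,YWA04,XXJ26}. The leading coefficient is allowed to vary.

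\head{Remark 2} Lemmas 1--3 hold, with the same proofs, for complex polynomials if $p^*(s)$ is defined as $\overline{p(-\bar s)}$. The substitution $z=(1+s)/(1-s)$ gives the discrete-time version: for every ellipsoid of $n$-th order Schur polynomials $a_\delta$, there is an $n$-th order Schur polynomial $c$ with $\re(c/a_\delta)>0$ on $\T$ for all members.

\head{Remark 3} Theorem 1 also gives a guarantee for other shapes. If a convex body $K\subset\R^k$ is symmetric about the origin, there is an ellipsoid between $K$ and $\sqrt k\,K$ \cite{Joh48}. Hence an affine family that lies in $H^n$ on $\sqrt k\,K$ has a common $n$-th order SPR numerator on $K$.

\head{Remark 4} Theorem 2 applies to polytopes, and equally to smooth, strictly convex bodies arbitrarily close to a ball, such as the $l_p$ balls in dimension at least two with $p\ne2$ near $2$. It is consistent with the positive results of \cite{XDJ26b} for orders up to nine. An interval family is a box parallel to the coefficient axes, whereas Theorem 2 allows any affine image of a cube.

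\head{Remark 5} We have not classified the convex bodies that have the property in Corollary 1 for $n=3,4,5$. Nor do we claim that the lower bound on the number of poles in Theorem 2 is best possible.

\begin{thebibliography}{99}

\bibitem{ADK90} B. D. O. Anderson, S. Dasgupta, P. Khargonekar, F. J. Kraus and M. Mansour, Robust strict positive realness: characterization and construction, {\it IEEE Trans. Circuits Syst.}, 37 (1990), 869--876.

\bibitem{BCK95} S. P. Bhattacharyya, H. Chapellat and L. H. Keel, {\it Robust Control: The Parametric Approach}, Prentice Hall, 1995.

\bibitem{Bia02} G. Bianchini, Synthesis of robust strictly positive real discrete-time systems with $l_2$ parametric perturbations, {\it IEEE Trans. Circuits Syst. I}, 49 (2002), 1221--1225.

\bibitem{BTV01} G. Bianchini, A. Tesi and A. Vicino, Synthesis of robust strictly positive real systems with $l_2$ parametric uncertainty, {\it IEEE Trans. Circuits Syst. I}, 48 (2001), 438--450.

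\bibitem{BTV04} G. Bianchini, A. Tesi and A. Vicino, A characterization of robust SPR synthesis for systems with $l_p$ parametric uncertainty, {\it Dyn. Contin. Discrete Impuls. Syst. Ser. B}, 11 (2004), 393--410.

\bibitem{DB87} S. Dasgupta and A. S. Bhagwat, Conditions for designing strictly positive real transfer functions for adaptive output error identification, {\it IEEE Trans. Circuits Syst.}, 34 (1987), 731--736.

\bibitem{Joh48} F. John, Extremum problems with inequalities as subsidiary conditions, in {\it Studies and Essays Presented to R. Courant on his 60th Birthday}, Interscience, 1948, 187--204.

\bibitem{Kul97} W. Kulpa, The Poincar\'e--Miranda theorem, {\it Amer. Math. Monthly}, 104 (1997), 545--550.

\bibitem{Wan02} L. Wang, Complete solution to the general robust strictly positive real synthesis problem for polynomial segments, arXiv:math/0210452.

\bibitem{XXJ26} Z. Xiong, T. Xu, X. Ji, G. Dou, L. Wang and W. Yu, An alternative proof of the SPR synthesis theorem for polynomial segments of arbitrary order, arXiv:2611.09940.

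\bibitem{XDJ26a} T. Xu, G. Dou, X. Ji, Z. Xiong, L. Wang and W. Yu, On robust strictly positive real synthesis for high-order interval polynomials, arXiv:2611.27665.

\bibitem{XDJ26b} T. Xu, G. Dou, X. Ji, Z. Xiong, L. Wang and W. Yu, Sharp order thresholds for robust strictly positive real synthesis of interval polynomials, arXiv:2612.43486.

\bibitem{YW02} W. Yu and L. Wang, Robust strictly positive real synthesis for convex combination of sixth-order polynomials, arXiv:math/0211009.

\bibitem{YWA04} W. Yu, L. Wang and J. Ackermann, Robust strictly positive real synthesis for polynomial families of arbitrary order, {\it Sci. China Ser. F}, 47 (2004), 475--489.

\end{thebibliography}

\end{document}
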